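\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{The Additive Approximation Threshold of Many-Tone DSL Spectrum Management under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectrum management in digital subscriber line (DSL) networks leads to an NP-hard weighted rate sum maximization. We determine how much data rate a polynomial-time algorithm must give up, in the standard model with continuous bit loading, no bit cap, and crosstalk treated as noise. The answer is expressed through a bound $\Lambda$ on the \emph{second-order} crosstalk-to-noise ratio, which measures crosstalk of crosstalk and can be small even when the crosstalk is far above the noise. For arbitrary channels, weights and power constraints, any number of users and $K$ tones, we give a deterministic polynomial-time algorithm that loses at most $\frac12\ln(1+\Lambda)+K^{-1/2}+\epsilon$ nats per tone and unit of weight with respect to the global optimum. It is a dual decomposition method in which each per-tone step is one minimum cut, followed by an interleaving procedure. The term $K^{-1/2}$ is absent when the spectral masks imply the total power constraints. We then prove that, for every $\Lambda>0$, any constant loss below $\frac12\ln(1+\Lambda)$ is NP-hard to guarantee if the Unique Games Conjecture holds. Without the conjecture, the same is true with $1-1/\sqrt2$ in place of $\frac12$.
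\end{abstract}

\section{Introduction}

The data rates in a digital subscriber line (DSL) cable bundle are limited by the crosstalk between its lines. Dynamic spectrum management (DSM) counters this by choosing the transmit spectra of all users jointly. Its central problem is constrained weighted rate sum maximization (cWRS), which is NP-hard \cite{luo}. Dual decomposition splits cWRS into one problem per tone \cite{osb,yului}, but these problems are still nonconvex. They are solved either globally, at a worst-case cost exponential in the number of users, or locally, with no control over the distance to the optimum.

Tsiaflakis, Necoara, Suykens and Moonen \cite{source} accelerated the update of the Lagrange multipliers by smoothing the dual function. They also located an obstacle that smoothing does not remove. Strong symmetric crosstalkers give a per-tone problem several global maximizers, and a good primal solution must then alternate between them over the tones. Their interleaving procedure does this, but it needs all global maximizers of the per-tone problems. The underlying question therefore remains: how close to the optimal spectra can an efficient algorithm get?

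In this paper we answer this question by making interleaving the starting point. On each tone we search for two spectra that are to be alternated. A relaxation of this search is a minimum cut problem, for every channel. The only cost of returning from the relaxation comes from crosstalk that has passed through two couplings. We call its ratio to the noise the second-order crosstalk. If this ratio is at most $\Lambda$ for all users and tones, then in the model of Section \ref{sec:model} the following holds.
\begin{itemize}
\item With $K$ tones, a loss of $\frac12\ln(1+\Lambda)+K^{-1/2}+\epsilon$ nats per tone and unit of weight is achievable in time polynomial in the input length and $1/\epsilon$ (Theorem \ref{thm:alg}). The bound does not depend on the number of users, and no structure is assumed for the crosstalk.
\item Under the Unique Games Conjecture (UGC) \cite{khot}, every constant loss below $\frac12\ln(1+\Lambda)$ is NP-hard to guarantee, for each $\Lambda>0$ and each $K$ (Theorem \ref{thm:hard}). Unconditionally, this holds below $(1-1/\sqrt2)\ln(1+\Lambda)$.
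\end{itemize}
Under the UGC the two bounds thus meet as $K\to\infty$. They meet for every $K$ when only the spectral masks are active. No limit of small or large $\Lambda$ is involved.

For a sense of scale, take signal-to-noise ratios (SNRs) of at most $50$ dB and a total coupling of at most $-30$ dB into each line, both including the SNR gap. The crosstalk may then exceed the noise by $20$ dB, yet $\Lambda\le0.1$. With $4096$ tones, the first two terms of the loss are about $0.069$ and $0.023$ bits.

Section \ref{sec:model} gives the system model. Section \ref{sec:dsm} states the problem and discusses earlier work. The algorithm is developed in Sections \ref{sec:dual} and \ref{sec:inter}. Section \ref{sec:hard} proves its optimality and also derives the best approximation ratio at high SNR.

\section{System Model}\label{sec:model}

There are $N$ users and $K$ synchronous tones. On tone $k$, let $h_k^{n,m}$ be the gain from transmitter $m$ to receiver $n$, with $h_k^{n,n}\ne0$. Let $s_k^n$ be the transmit power and $\sigma_k^n>0$ the noise power of user $n$. With SNR gap $\Gamma$ and crosstalk treated as noise, the bit loading and the rate of user $n$ are
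\[
b_k^n=\ln\Big(1+\frac1\Gamma\,\frac{|h_k^{n,n}|^2s_k^n}{\sum_{m\ne n}|h_k^{n,m}|^2s_k^m+\sigma_k^n}\Big),\qquad R^n=\sum_kb_k^n .
\]
Rates are in nats per multi-tone symbol. User $n$ has a power budget $P^{n,\mathrm{tot}}>0$ and masks $s_k^{n,\mathrm{mask}}$. We may assume $s_k^{n,\mathrm{mask}}\le P^{n,\mathrm{tot}}$.

We measure each power by the SNR that it produces, and put
\[
p_k^n=\frac{|h_k^{n,n}|^2s_k^n}{\Gamma\sigma_k^n},\qquad
[\F_k]_{n,m}=\frac{\Gamma|h_k^{n,m}|^2\sigma_k^m}{|h_k^{m,m}|^2\sigma_k^n}\ \ (m\ne n),\qquad [\F_k]_{n,n}=0 .
\]
The masks become $0\le\p_k\le\Sv_k$ and the budgets become $\sum_kc_k^np_k^n\le1$, with $c_k^n>0$ and $c_k^nS_k^n\le1$. Every nonnegative matrix $\F_k$ with zero diagonal arises from some channel. The bit loading is now
\[
b_k^n(\p)=\ell\big(p^n,z_k^n(\p)\big),\qquad \ell(p,z)=\ln(1+p/z),\qquad z_k^n(\p)=1+(\F_k\p)^n .
\]
Inequalities, minima and maxima of vectors are componentwise. We use two properties of $\ell$ throughout:
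\begin{align}
&-\partial_z\ell(p,z)=\frac{p}{z(z+p)}\ \text{ is nondecreasing in $p$ and nonincreasing in $z$},\label{eq:slope}\\
&\ell(p/a,z)=\ell(p,az)\ge\ell(p,z)-\ln a\qquad(a\ge1).\label{eq:scale}
\end{align}

\section{Dynamic Spectrum Management}\label{sec:dsm}

\subsection{The problem and its second-order crosstalk}

For weights $w_n\ge0$ with sum $W>0$, the cWRS problem is
\begin{equation}\label{eq:cwrs}
\OPT=\max\Big\{\sum_nw_n\sum_kb_k^n(\p_k)\ :\ 0\le\p_k\le\Sv_k\ \forall k,\ \ \sum_kc_k^np_k^n\le1\ \forall n\Big\}.
\end{equation}
The \emph{loss} of a feasible solution is $(\OPT-\sum_nw_nR^n)/(KW)$. With equal weights, this is the average rate given up per user and tone. The budgets are called \emph{redundant} if $\sum_kc_k^nS_k^n\le1$ for all $n$.

\begin{definition}
The second-order crosstalk of user $n$ on tone $k$ is
\[
\Lambda_k^n=(\F_k^2\Sv_k)^n=\frac{\Gamma}{\sigma_k^n}\sum_{m\ne n}\sum_{l\ne m}\frac{|h_k^{n,m}|^2|h_k^{m,l}|^2}{|h_k^{m,m}|^2}\,s_k^{l,\mathrm{mask}} .
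\]
\end{definition}

It is the crosstalk-to-noise ratio at receiver $n$ when every user transmits at an SNR equal to its own worst-case crosstalk-to-noise ratio. If all SNRs are at most $S$ and all row sums of $\F_k$ are at most $\rho$, then the crosstalk can reach $\rho S$ while $\Lambda_k^n\le\rho^2S$.

\subsection{Existing algorithms and guarantees}

Optimal spectrum balancing \cite{osb} searches each tone exhaustively. Coordinate search \cite{yului}, SCALE \cite{scale} and the DSB family \cite{dsb} are much cheaper but local, and the acceleration in \cite{source} leaves this unchanged.

Global guarantees are known when a convex problem is close at hand. Geometric programming applies when all signal-to-interference ratios are high \cite{chiang}. Tan, Chiang and Srikant \cite{tcs} derive channel-dependent approximation ratios from this approximation and from a max-min problem. Tan, Friedland and Low \cite{tfl} obtain a convex reformulation under a quasi-invertibility condition. Closest in form to our result is that of Geng \emph{et al.} \cite{geng}. On a single tone, they show that power control comes within $\log_2(3N)$ bits of capacity if each user's SNR is at least the product of its strongest incoming and outgoing crosstalk-to-noise ratios, each taken to be at least one. Capacity is a stronger benchmark than ours. However, their condition fails for a far user whose crosstalk exceeds its signal, and their gap grows with $N$. We are not aware of an earlier additive guarantee for arbitrary channels that is matched by a hardness result.

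Small second-order crosstalk does not make local search reliable. Take one tone, unit weights and $S\ge N$. Users 1 and 2 have mask $S^3$ and receive no crosstalk. Every other user has mask $S$ and is disturbed only by users 1 and 2, each with coupling $1/S$. The second-order crosstalk is zero. While one of users 1 and 2 is at full power, the derivative of the rate sum in the power of the other is at least $1/(1+S^3)-(N-2)/S^4>0$. Full power is therefore a strict local maximum that no single user can improve. Its value is at most $2\ln(1+S^3)+\frac12$, whereas silencing users 1 and 2 gives $(N-2)\ln(1+S)$.

Several of our tools are borrowed. Duplicating the variables to obtain a minimum cut problem goes back to Nemhauser and Trotter \cite{nt} and to roof duality \cite{hhs,kolmogorov}. The encoding of ordered variables by cuts is from \cite{ishikawa,sf}, and cut-type representations of concave functions of a sum appear in \cite{stobbe}. Supermodularity between powers and interference prices was used in \cite{hbh} to analyze distributed iterations. Independent sets already underlie the NP-hardness proof in \cite{luo}. The main new ingredients are the power exchange of Lemma \ref{lem:exchange} and the reduction of Section \ref{sec:reduction}, which shows that the cost of this exchange is unavoidable.

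\section{Minimum Cut Based Dual Decomposition}\label{sec:dual}

Fix $0<\epsilon\le1$. We write the multiplier of the budget of user $n$ as $w_n\mu_n$, with $\mu_n\ge0$. The tone index is dropped in the first two subsections.

\subsection{A two-sided per-tone problem}

For two spectra $0\le\p,\q\le\Sv$, let each suffer the crosstalk of the other:
\begin{align*}
B^n(\p,\q)&=\tfrac12\,\ell\big(q^n,z^n(\p)\big)+\tfrac12\,\ell\big(p^n,z^n(\q)\big),\\
\mathcal L(\p,\q)&=\sum_nw_n\Big[B^n(\p,\q)-\mu_nc^n\,\frac{p^n+q^n}{2}\Big].
\end{align*}
The usual per-tone Lagrangian is $\mathcal L(\p,\p)$, so maximizing $\mathcal L$ is a relaxation. Put $Z_n=z^n(\Sv)$, and let $\Theta$ be the largest of the numbers $S^n$ and $Z_n$ over all users and tones.

\begin{lemma}\label{lem:cut}
A pair with $\mathcal L(\p,\q)\ge\max\mathcal L-3\epsilon W$ is obtained from one minimum cut in a graph with $O(N\epsilon^{-1}\ln(1+\Theta))$ nodes.
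\end{lemma}

\begin{IEEEproof}
\emph{Powers.} Restrict $p^n$ and $q^n$ to the numbers $(1+\epsilon)^j-1\le S^n$, $j=0,1,\dots$. Rounding all powers down to this grid raises neither the crosstalk nor the price term. For $z\ge1$ it divides $z+p$ by at most $1+\epsilon$. It thus costs at most $\epsilon W$.

\emph{Tangents.} For $y\ge0$ define
\[
a_n(p,y)=\min_{1\le z\le Z_n}\{\ell(p,z)+yz\},
\]
which is evaluated by solving a quadratic equation. For $z\in[1,Z_n]$ we have $\ell(p,z)\ge a_n(p,y)-yz$. Since $\ell$ is convex in $z$, equality holds at $y^*=p/(z(z+p))\le1/z$. Let $\mathcal Y_n$ consist of the numbers $((1+\epsilon)^j-1)/Z_n$, $j=0,1,\dots$, up to the first one that is at least $1$. The smallest $y\in\mathcal Y_n$ with $y\ge y^*$ satisfies $(y-y^*)z\le\epsilon(y^*+1/Z_n)z\le2\epsilon$. As $a_n$ is nondecreasing in $y$,
\[
\ell(p,z)-2\epsilon\le\max_{y\in\mathcal Y_n}\{a_n(p,y)-yz\}\le\ell(p,z).
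\]
It therefore suffices to maximize, over grid powers and $y_n,y_n'\in\mathcal Y_n$,
\begin{equation}\label{eq:energy}
\frac12\sum_nw_n\big[a_n(q^n,y_n)-y_nz^n(\p)+a_n(p^n,y'_n)-y'_nz^n(\q)-\mu_nc^n(p^n+q^n)\big].
\end{equation}

\emph{Increasing differences.} For $p_1\le p_2$ and $y_1\le y_2$ we claim that
\[
a_n(p_2,y_1)+a_n(p_1,y_2)\le a_n(p_1,y_1)+a_n(p_2,y_2).
\]
Let $z_i$ attain $a_n(p_i,y_i)$. If $z_1\le z_2$, insert $z_2$ and $z_1$ in the two minima on the left and use $(y_2-y_1)(z_2-z_1)\ge0$. Otherwise insert $z_1$ and $z_2$, and use that $\ell(p_2,z)-\ell(p_1,z)$ is nonincreasing in $z$ by \eqref{eq:slope}. This proves the claim.

Now order the values of each $q^n$ and $y_n$ increasingly, and those of each $p^n$ and $y'_n$ decreasingly. Each term of \eqref{eq:energy} involves at most two variables. Those with two are nonnegative multiples of $a_n(q^n,y_n)$, $a_n(p^n,y'_n)$, $-y_np^m$ and $-y'_nq^m$. All four have increasing differences in these orders.

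\emph{The cut.} Number the values of each variable from $0$. For $j\ge1$, let $\chi_{i,j}\in\{0,1\}$ indicate that variable $i$ is at position $j$ or later. By telescoping, \eqref{eq:energy} is an affine function of $\chi$ plus $\sum_{u,v}\pi_{uv}\chi_u\chi_v$, where the $\pi_{uv}\ge0$ are mixed differences. Its negative is an affine function plus $\sum\pi_{uv}\chi_u(1-\chi_v)$. Let $\chi_u=1$ mean that node $u$ is on the source side. Insert arcs $u\to v$ of capacity $\pi_{uv}$, source and sink arcs for the linear terms, and arcs $(i,j+1)\to(i,j)$ of infinite capacity. Finite cuts correspond to assignments of the variables, and a minimum cut maximizes \eqref{eq:energy}.
\end{IEEEproof}

\subsection{From a two-sided solution to two transmit spectra}

The values $B^n$ are not physical rates. We convert $(\p,\q)$ into two spectra by sorting the powers and then moving a limited amount from the larger one to the smaller one:
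\begin{equation}\label{eq:exchange}
\begin{gathered}
\underline\p=\min(\p,\q),\qquad\overline\p=\max(\p,\q),\qquad
\boldsymbol\delta=\min\big(\overline\p-\underline\p,\ \F(\overline\p-\underline\p)\big),\\
\rr_-=\underline\p+\boldsymbol\delta,\qquad\rr_+=\overline\p-\boldsymbol\delta .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:exchange}
The spectra $\rr_\pm$ satisfy the masks, $\rr_-+\rr_+=\p+\q$, and for every user $n$
\[
\tfrac12\big[b^n(\rr_-)+b^n(\rr_+)\big]\ge B^n(\p,\q)-\tfrac12\ln(1+\Lambda^n).
\]
\end{lemma}

\begin{IEEEproof}
The first two claims follow from $\underline\p\le\rr_\pm\le\overline\p$ and $\underline\p+\overline\p=\p+\q$.

We first show that sorting does not decrease $B^n$. Let $z_1\le z_2$ be the numbers $z^n(\p),z^n(\q)$ in increasing order. By \eqref{eq:slope},
\[
2B^n(\p,\q)\le\ell(\overline p^n,z_1)+\ell(\underline p^n,z_2).
\]
Since $z^n$ is affine and nondecreasing, there is a $t\ge0$ with $\underline z:=z^n(\underline\p)=z_1-t$ and $\overline z:=z^n(\overline\p)=z_2+t$. By \eqref{eq:slope} again, $\ell(\overline p^n,z_1-s)+\ell(\underline p^n,z_2+s)$ is nondecreasing in $s\in[0,t]$. Hence
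\begin{equation}\label{eq:sorted}
2B^n(\p,\q)\le\ell(\overline p^n,\underline z)+\ell(\underline p^n,\overline z).
\end{equation}

Next, $\delta^n$ equals either $\overline p^n-\underline p^n$ or $\overline z-\underline z$. In both cases
\[
(r_-^n+\underline z)(r_+^n+\overline z)=(\overline p^n+\underline z)(\underline p^n+\overline z),
\]
because the two factors on the left are those on the right, in one order or the other. So the right side of \eqref{eq:sorted} equals $\ell(r_-^n,\underline z)+\ell(r_+^n,\overline z)$.

It remains to insert the true crosstalk. We have $z^n(\rr_+)\le\overline z$. Since $\boldsymbol\delta\le\F\Sv$ and $\underline z\ge1$,
\[
z^n(\rr_-)=\underline z+(\F\boldsymbol\delta)^n\le\underline z+\Lambda^n\le(1+\Lambda^n)\,\underline z .
\]
Now apply \eqref{eq:scale}.
\end{IEEEproof}

\subsection{Updating the Lagrange multipliers}

Put
\[
\kappa=\max\Big\{1,\ \max_n\sum_kc_k^nS_k^n\Big\}\le K,\qquad
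\Delta=\frac1{KW}\sum_nw_n\sum_k\tfrac12\ln(1+\Lambda_k^n).
\]
Algorithm \ref{alg:dual} builds a list $\mathcal C_k$ of candidate spectra for each tone. Its stepsize is explicit, and its number of iterations does not depend on $N$ or on the channel. The analysis is the standard one for projected subgradient steps \cite{zinkevich}.

\begin{algorithm}
\caption{Minimum cut based dual decomposition}\label{alg:dual}
\begin{algorithmic}[1]
\STATE $T:=\lceil\kappa^2/\epsilon^2\rceil$, $\eta:=\epsilon K/\kappa^2$, all $\mu_n:=0$, all $\mathcal C_k$ empty
\FOR{$t=1,\dots,T$}
\STATE $\forall k$: compute $(\p_k,\q_k)$ by Lemma \ref{lem:cut}
\STATE $\forall k$: append the two spectra \eqref{eq:exchange} to $\mathcal C_k$
\STATE $\forall n$: $u_n:=\sum_kc_k^n(p_k^n+q_k^n)/2$
\STATE $\forall n$: $\mu_n:=$ projection of $\mu_n+\eta(u_n-1)$ onto $[0,K]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\bar R^n$ and $\bar u_n$ be the expected rate and the expected fraction of the budget used by user $n$ when every tone draws a uniformly random entry of its list.

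\begin{lemma}\label{lem:dual}
The lists produced by Algorithm \ref{alg:dual} satisfy
\[
\sum_nw_n\big[\bar R^n-K(\bar u_n-1)^+\big]\ge\OPT-KW(\Delta+4\epsilon).
\]
\end{lemma}

\begin{IEEEproof}
Let $(\p_k^*)$ solve \eqref{eq:cwrs}. In iteration $t$, compare the computed pair with $(\p_k^*,\p_k^*)$ by Lemma \ref{lem:cut} and sum over the tones. As the optimum satisfies the budgets,
\begin{equation}\label{eq:round}
\sum_nw_n\Big[\sum_kB_k^n(\p_k^t,\q_k^t)-\mu_n^t(u_n^t-1)\Big]\ge\OPT-3\epsilon KW.
\end{equation}
For every $\mu\in[0,K]$, the bound $|u_n^t-1|\le\kappa$ gives
\[
(\mu_n^{t+1}-\mu)^2\le(\mu_n^t-\mu)^2+2\eta(\mu_n^t-\mu)(u_n^t-1)+\eta^2\kappa^2 .
\]
Summing over $t$ yields
\[
\frac1T\sum_t(\mu-\mu_n^t)(u_n^t-1)\le\frac{K^2}{2\eta T}+\frac{\eta\kappa^2}2\le\epsilon K.
\]
The exchange preserves power, so $\bar u_n$ is the average of the $u_n^t$. Taking $\mu\in\{0,K\}$ shows that the average of $\mu_n^t(u_n^t-1)$ is at least $K(\bar u_n-1)^+-\epsilon K$. Average \eqref{eq:round} over $t$ and apply Lemma \ref{lem:exchange}.
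\end{IEEEproof}

\section{An Interleaving Procedure for Recovering Feasible Spectra}\label{sec:inter}

One candidate must now be selected on each tone. The cyclic rule of \cite{source} is designed for symmetric users on similar tones. Algorithm \ref{alg:inter} needs neither. It first damps large powers slightly and then runs through the tones, keeping track of the accumulated deviation of each user's power. For a candidate $\rr\in\mathcal C_k$ we write $x_k^n=c_k^nr^n$, and $\E$ denotes the average over the list.

\begin{algorithm}
\caption{Interleaving procedure}\label{alg:inter}
\begin{algorithmic}[1]
\STATE in every candidate, divide the power of each user $n$ by $\max(1,\bar u_n)$
\STATE in every candidate, replace each $x_k^n$ by $\hat x_k^n=x_k^n/(1+\theta x_k^n)$, with $\theta=\sqrt K/2$
\STATE $\forall n$: $D_n:=1-\sum_k\E\hat x_k^n$, $e_n:=0$
\FOR{$k=1,\dots,K$}
\STATE select the modified candidate maximizing $\sum_nw_n\big[b_k^n-\frac{K}{4D_n}(e_n+\hat x_k^n-\E\hat x_k^n)^2\big]$
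\STATE $\forall n$: $e_n:=e_n+\hat x_k^n-\E\hat x_k^n$
\ENDFOR
\STATE divide the selected powers of each user $n$ by $\max(1,\sum_k\hat x_k^n)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inter}
Algorithm \ref{alg:inter} returns feasible spectra with
\[
\sum_nw_nR^n\ge\sum_nw_n\big[\bar R^n-K(\bar u_n-1)^+-\sqrt K\big].
\]
\end{lemma}

\begin{IEEEproof}
Powers are only reduced, so the masks hold, and the last line enforces the budgets. A reduction never harms another user, and its cost to the user itself is bounded by \eqref{eq:scale}. Line 1 thus costs user $n$ at most $K(\bar u_n-1)^+$ and ensures $\sum_k\E x_k^n\le1$. Line 2 costs at most $\sum_k\E\ln(1+\theta x_k^n)\le\theta$ in expectation.

Draw the modified candidates independently and put $U_n=\sum_k\hat x_k^n$. Since $x-\hat x=\theta x\hat x\ge\theta\hat x^2$, we have $D_n>0$ and
\[
D_n\ge\sum_k\E(x_k^n-\hat x_k^n)\ge\theta\sum_k\E(\hat x_k^n)^2\ge\theta\operatorname{Var}U_n .
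\]
The last line costs user $n$ at most
\[
K(U_n-1)^+\le\frac{K(U_n-1+D_n)^2}{4D_n}=\frac{K(U_n-\E U_n)^2}{4D_n}.
\]
For every selection, the final weighted rate sum is therefore at least
\[
\Phi=\sum_nw_n\Big[\sum_kb_k^n-\frac{K(U_n-\E U_n)^2}{4D_n}\Big],
\]
where $b_k^n$ is evaluated before the last line. The estimates above give
\[
\E\Phi\ge\sum_nw_n\Big[\bar R^n-K(\bar u_n-1)^+-\theta-\frac K{4\theta}\Big],
\]
and $\theta+K/(4\theta)=\sqrt K$. The score in line 5 equals the conditional expectation of $\Phi$ given the selections on tones $1,\dots,k$, up to a term that does not depend on the selection on tone $k$. As in the method of conditional expectations \cite{raghavan}, this conditional expectation never decreases, so the final selection has $\Phi\ge\E\Phi$.
\end{IEEEproof}

\begin{theorem}\label{thm:alg}
For every instance of \eqref{eq:cwrs} and $0<\epsilon\le1$, Algorithms \ref{alg:dual} and \ref{alg:inter} return feasible spectra with loss at most
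\[
\frac1{KW}\sum_nw_n\sum_k\tfrac12\ln(1+\Lambda_k^n)+\frac1{\sqrt K}+4\epsilon .
\]
They use $K\lceil\kappa^2/\epsilon^2\rceil$ minimum cuts and a number of operations polynomial in $N$, $K$, $1/\epsilon$ and $\ln(1+\Theta)$. If the budgets are redundant, then $K$ minimum cuts suffice and the term $1/\sqrt K$ can be omitted.
\end{theorem}

\begin{IEEEproof}
Combine Lemmas \ref{lem:dual} and \ref{lem:inter}. With redundant budgets, apply Lemmas \ref{lem:cut} and \ref{lem:exchange} once with all $\mu_n=0$, and keep the better of $\rr_-$ and $\rr_+$ on each tone.
\end{IEEEproof}

\textbf{Remark:} For rational data the method also runs in polynomial time in the bit model, with an arbitrarily small extra loss. Rounding the capacities changes each cut by at most the sum of the rounding errors. Errors in the scores of Algorithm \ref{alg:inter} add over the tones, and $\theta$ may be replaced by a nearby rational. All powers are then rational and the constraints hold exactly.

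\textbf{Remark:} By \eqref{eq:round}, every iteration provides an upper bound on $\OPT$. It can be used to certify the output of any other DSM algorithm.

\section{Optimality of the Rate Loss}\label{sec:hard}

For a graph $G$ with $\nu$ vertices, let $\alpha(G)$ be the size of a largest independent set.

\begin{definition}
A number $c>0$ is a hard density if, for every $0<\zeta<c/2$, it is NP-hard to distinguish graphs with $\alpha(G)\ge(c-\zeta)\nu$ from graphs with $\alpha(G)\le\zeta\nu$.
\end{definition}

We use two known results, in which vertex weights are removed by duplicating vertices. The number $1-1/\sqrt2$ is a hard density \cite{kms1,dkkms,kms2}. Under the UGC, $\frac12$ is a hard density \cite{kr}. A proof of the UGC has been announced in the preprint \cite{openai}. We do not rely on it and keep the conjecture as a hypothesis.

\subsection{A reduction for every level of second-order crosstalk}\label{sec:reduction}

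Fix a rational $\Lambda>0$ and an integer $L\ge2$. With $\tau=\Lambda/(1+\Lambda)$ and $w_{L+1}=0$, define for $0\le j\le L$
\[
w_j=L+1-j,\qquad m_j=w_j/\tau,\qquad\omega_j=m_j-w_{j+1},\qquad J_j=m_j\ln(1+\Lambda).
\]
Note that $1<\omega_j\le m_0$. Let $J=\sum_{j=1}^LJ_j$, and let $J_{\mathrm e}$ be the part of this sum with $j$ even. Choose an integer $Q$ with $M:=\ln(1+Q)\ge2J$, and put $A_0=M+J_{\mathrm e}$, $A_1=M-J_{\mathrm e}$ and $A_j=M$ for $j\ge2$. All these numbers are constants.

Given $G$, let $X=\nu^C$ for a fixed integer $C>3m_0$. Let $Y_j$ be an integer within distance one of
\begin{equation}\label{eq:Y}
\big(X\Lambda^{-w_j}e^{J_j-A_j}\big)^{1/\omega_j}.
\end{equation}
Then $\nu^3/Y_j\to0$ and $Y_j/X\to0$ as $\nu\to\infty$. Below, $o(1)$ refers to this limit and is uniform in the graph and in the powers.

The instance has one tone and three users for each vertex $v$ and each $0\le j\le L$.
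\begin{itemize}
\item The \emph{chain user} $(v,j)$ has weight $w_j$ and mask $X^2/\Lambda$. For $j\ge1$ it is disturbed by $(v,j-1)$, with coupling $\Lambda/X$.
\item Its \emph{victim} has weight $\omega_j$ and mask $Y_j$. It is disturbed by $(v,j)$, with coupling $\Lambda/X$.
\item Its \emph{guard} has weight $1$ and mask $Q$. It is disturbed, with coupling $\Lambda/(\nu^2X)$, by each chain user in a set $\mathcal H_{v,j}$. This set contains all $(v,i)$ with $i\equiv j\pmod 2$. For odd $j$ it also contains $(u,0)$ for every neighbor $u$ of $v$.
\end{itemize}
There is no other crosstalk, so the directed crosstalk graph is acyclic. For large $\nu$, each row sum of $\F$ is at most $\Lambda/X$. Only chain users cause crosstalk, and each of them receives at most $X$. Hence all second-order crosstalk is at most $\Lambda$.

Victims and guards disturb nobody, so we may set them to full power. Write the power of $(v,j)$ as $x_{v,j}X/\Lambda$, with $0\le x_{v,j}\le X$. Call this user \emph{loud}, and set $\xi_{v,j}=1$, if $x_{v,j}>\nu^3$. Otherwise call it \emph{quiet} and set $\xi_{v,j}=0$. Put $x_{v,-1}=\xi_{v,-1}=0$.

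The victims force each chain user to choose between a low power and full power, and a quiet user gains $J_j$ when its predecessor is loud. The guards enforce the edges of $G$. We first analyze one chain, omitting $v$. With $t_j=(1+x_{j-1})/X$, the rates of chain user $j$ and of its victim are
\[
\ln X+\ln(t_j+x_j/\Lambda)-\ln(1+x_{j-1}),\qquad
\ln Y_j+\ln\Big(1+\frac{1+x_j}{Y_j}\Big)-\ln(1+x_j).
\]
Since $w_{j+1}+\omega_j=m_j$, their weighted sum over the chain is $\sum_j[w_j\ln X+\omega_j\ln Y_j+g_j]$, where
\[
g_j=m_j\,\varphi(x_j,t_j)+\omega_j\ln\Big(1+\frac{1+x_j}{Y_j}\Big),\qquad
\varphi(x,t)=\tau\ln(t+x/\Lambda)-\ln(1+x).
\]

\begin{lemma}\label{lem:chain}
For all powers,
\begin{equation}\label{eq:chain}
g_j\le-J_j+J_j(1-\xi_j)\xi_{j-1}+A_j\xi_j+o(1).
\end{equation}
For any prescribed binary pattern $\xi$, equality holds up to $o(1)$ if we take $x_j=X$ when $\xi_j=1$ and $x_j=\Lambda(1-\xi_{j-1})$ when $\xi_j=0$.
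\end{lemma}

\begin{IEEEproof}
Suppose that user $j$ is quiet. The second term of $g_j$ is then $o(1)$. The derivative $\partial_x\varphi$ has the sign of $\Lambda-\Lambda(1+\Lambda)t-x$, so $\varphi(\cdot,t)$ is maximized over $x\ge0$ at $x=\Lambda[1-(1+\Lambda)t]^+$. The maximum $\varphi^*(t)$ is continuous and nondecreasing for $t\ge0$, with
\[
\varphi^*(0)=\varphi(\Lambda,0)=-\ln(1+\Lambda),\qquad\varphi^*(1)=\varphi(0,1)=0 .
\]
If $\xi_{j-1}=0$, then $t_j=o(1)$. If $\xi_{j-1}=1$, then $t_j\le1+1/X$, with equality when $x_{j-1}=X$. This gives both claims for quiet users.

Suppose that user $j$ is loud. As $t_j\le2$ and $x_j>\nu^3$, we have $g_j=\psi_j(x_j)+o(1)$, where
\[
\psi_j(x)=w_j\ln(x/\Lambda)-m_j\ln x+\omega_j\ln(1+x/Y_j).
\]
This function is convex in $\ln x$, so its maximum on $[\nu^3,X]$ is at an endpoint. Since $m_j>w_j$, we have $\psi_j(\nu^3)\to-\infty$. Since $w_j-m_j+\omega_j=1$, the choice \eqref{eq:Y} gives
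\[
\psi_j(X)=\ln X-w_j\ln\Lambda-\omega_j\ln Y_j+o(1)=A_j-J_j+o(1).
\]
This gives both claims for loud users.
\end{IEEEproof}

\begin{lemma}\label{lem:value}
With $C_0=\sum_{j=0}^L(w_j\ln X+\omega_j\ln Y_j-J_j+M)$, the instance satisfies
\[
\OPT=\nu C_0+J\alpha(G)+o(\nu).
\]
\end{lemma}

\begin{IEEEproof}
The rate of a guard is at most $M$. It is $o(1)$ if a member of its set $\mathcal H_{v,j}$ is loud, because its crosstalk then exceeds $\nu$. If all members are quiet and use the powers prescribed in Lemma \ref{lem:chain}, its crosstalk is at most $(\nu+L+1)\Lambda/\nu^2$ and its rate is $M-o(1)$.

Call $(v,j)$ \emph{violated} if it is quiet while some member of $\mathcal H_{v,j}$ is loud. Since $(v,j)\in\mathcal H_{v,j}$,
\[
\xi_{v,j}+\mathbf 1\{\text{all of }\mathcal H_{v,j}\text{ quiet}\}=1-\mathbf 1\{(v,j)\text{ violated}\}.
\]
Add the guards to \eqref{eq:chain} and use both parts of Lemma \ref{lem:chain}. We obtain $\OPT=\nu C_0+\max_\xi\sum_v\Psi_v+o(\nu)$, where
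\[
\Psi_v=\sum_{j=1}^LJ_j(1-\xi_{v,j})\xi_{v,j-1}+J_{\mathrm e}(\xi_{v,0}-\xi_{v,1})-M\cdot\#\{j:(v,j)\text{ violated}\}.
\]

If the chain of $v$ has a violation, then $\Psi_v\le2J-M\le0$. Otherwise its even positions share a value $a$ and its odd positions share a value $b$, and
\[
\Psi_v=(J-J_{\mathrm e})a(1-b)+J_{\mathrm e}b(1-a)+J_{\mathrm e}(a-b)=Ja(1-b).
\]
So $\Psi_v>0$ forces $\Psi_v=J$, no violation in the chain, $(v,0)$ loud and $(v,1)$ quiet. Two such vertices $u,v$ cannot be adjacent, since $(v,1)$ would be violated by $(u,0)$. Thus $\sum_v\Psi_v\le J\alpha(G)$.

Conversely, take $(a,b)=(1,0)$ on a largest independent set and $(a,b)=(0,1)$ elsewhere. There is no violation, and $\sum_v\Psi_v=J\alpha(G)$.
\end{IEEEproof}

\begin{theorem}\label{thm:hard}
Let $c$ be a hard density, and fix $\Lambda>0$, $K\ge1$ and $0\le\gamma<c$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has loss at most $\gamma\ln(1+\Lambda)$ on all $K$-tone instances with $\Lambda_k^n\le\Lambda$. This remains true for instances with equal weights, redundant budgets, an acyclic crosstalk graph, SNRs polynomial in $N$, and row sums of $\F_k$ below any fixed $\rho>0$.
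\end{theorem}

\begin{IEEEproof}
By lowering $\Lambda$ and raising $\gamma$ slightly, we may assume that $\Lambda$ is rational. The instance above is then constructed in polynomial time. Its total weight and the constant $J$ are
\[
W=\nu\Big[2(L+1)+\frac{(L+1)(L+2)}{2\tau}\Big],\qquad J=\frac{L(L+1)}{2\tau}\ln(1+\Lambda).
\]
Consequently $W\ln(1+\Lambda)=\nu J(L+2+4\tau)/L\le\nu J(1+6/L)$. Choose $L$ and $\zeta>0$ with $\gamma':=\gamma(1+6/L)<c-2\zeta$.

Let $V$ be the weighted rate sum of a solution with loss at most $\gamma\ln(1+\Lambda)$. By Lemma \ref{lem:value},
\[
\alpha(G)-\gamma'\nu-o(\nu)\le\frac{V-\nu C_0}{J}\le\alpha(G)+o(\nu).
\]
For large $\nu$, evaluating the middle expression to within one distinguishes $\alpha(G)\ge(c-\zeta)\nu$ from $\alpha(G)\le\zeta\nu$.

To obtain equal weights, scale the weights by a constant so that they are integers. Replace each user $n$ of weight $w_n$ by $w_n$ copies of weight one with the same mask. Let the coupling from each copy of $m$ to each copy of $n$ be $[\F]_{n,m}/w_m$. The crosstalk depends only on the average power of each group of copies. As $\ell$ is concave in $p$, equal powers within a group are optimal, so the optimum equals that of the scaled instance. Row sums, second-order crosstalk and acyclicity are preserved.

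Finally, repeat the tone $K$ times with redundant budgets. This multiplies the optimum and the permitted error by $K$.
\end{IEEEproof}

Theorems \ref{thm:alg} and \ref{thm:hard} together give the threshold.

\begin{corollary}
Assume the UGC and $\mathrm P\ne\mathrm{NP}$. For $\Lambda>0$, let $g_K(\Lambda)$ be the infimum of the losses that polynomial-time algorithms can guarantee on $K$-tone instances with all $\Lambda_k^n\le\Lambda$. Then
\[
\tfrac12\ln(1+\Lambda)\le g_K(\Lambda)\le\tfrac12\ln(1+\Lambda)+K^{-1/2}.
\]
For instances with redundant budgets, the infimum equals $\frac12\ln(1+\Lambda)$ for every $K$.
\end{corollary}

\subsection{The approximation ratio at high SNR}

Call an instance \emph{$\beta$-coupled} if, for some given $S\ge1$, all SNRs $S_k^n$ are at most $S$ and all row sums of the $\F_k$ are at most $S^{-\beta}$. For $\beta>\frac12$, the first term in Theorem \ref{thm:alg} is at most $\frac12S^{1-2\beta}$ and vanishes as $S$ grows. For $\beta<\frac12$, a fixed fraction of the rate sum is at stake, and the same algorithm attains the best possible fraction.

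\begin{theorem}
Fix $0<\beta<\frac12$. On $\beta$-coupled instances, a weighted rate sum of at least $2\beta\,\OPT-2KW$ is achievable in polynomial time. Under the UGC and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm achieves $a\,\OPT-a'KW$ on all these instances, for any constants $a>2\beta$ and $a'$.
\end{theorem}

\begin{IEEEproof}
Put $d=2\beta$ and lower every mask to at most $S^d$. Then all $\Lambda_k^n\le1$, so Theorem \ref{thm:alg} with $\epsilon=1/8$ gives a loss below $2$ on the new instance. It remains to show that its optimum is at least $d\,\OPT$.

Given feasible powers $p$, the powers $r=(1+p)^d-1\le\min(p,S^d)$ are feasible for the new instance. Write $z=z^n(\p)$. The row sums are at most one, so Jensen's inequality gives $z^n(\rr)\le z^d$. Concavity and $z\ge1$ give $r^n\ge(z+p^n)^d-z^d$. Hence $b^n(\rr)\ge d\,b^n(\p)$ for every user and tone.

For the converse, raise $\beta$ slightly so that it is rational, keeping $2\beta<a$. Given $G$, take one tone and one user of unit weight per vertex. Use masks $S=\nu^C$, with $C$ and $\beta C$ integers, and coupling $f=S^{-\beta}/\nu$ in both directions along each edge. If $\alpha(G)\ge(\frac12-\zeta)\nu$, then $\OPT\ge(\frac12-\zeta)\nu\ln S$.

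Suppose instead that $\alpha(G)\le\zeta\nu$. Divide $[1,1+S]$ into $C$ intervals of ratio $(1+S)^{1/C}$, and classify the users by $1+p^v$. In each class, the users with no neighbor in that class form an independent set. There are thus at most $C\zeta\nu$ such users, each with rate at most $\ln(1+S)$. Every other user $v$ has a neighbor $u$ in its class, so
\[
z^v\ge f(1+p^u)\ge f(1+p^v)(1+S)^{-1/C}.
\]
Its rate is at most $\ln\big(2(1+S)^{1/C}/f\big)$. Therefore
\[
\OPT\le\big(\beta+2/C+C\zeta+o(1)\big)\,\nu\ln S .
\]
Choose $C$ large and then $\zeta$ small, so that $a(\frac12-\zeta)>\beta+2/C+C\zeta$. Since $a'KW=o(\nu\ln S)$, the assumed algorithm would separate the two cases.
\end{IEEEproof}

\textbf{Remark:} The transition at $\beta=\frac12$ occurs where the crosstalk reaches the square root of the largest SNR. For equal SNRs this is also the boundary of the condition in \cite{geng}. Here the SNRs may be arbitrarily unequal, so near-far scenarios are included.

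\section{Conclusion}

Searching for two spectra per tone turns the per-tone step of dual decomposition into a minimum cut. A power exchange and an interleaving procedure then give feasible spectra on any channel with second-order crosstalk at most $\Lambda$, with a loss of at most $\frac12\ln(1+\Lambda)+K^{-1/2}+\epsilon$. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the first term cannot be lowered for any $\Lambda>0$. This optimality is in the worst case: the hard channels are constructed for the proof, and particular cable models may permit smaller losses. We have not determined whether the term $K^{-1/2}$ is necessary, and bit caps and integer bit loading are not covered.

\end{document}
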